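\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\Pnom}{\widehat{\mathbb P}}
\newcommand{\B}{\mathbb B_\rho(\Pnom)}
\newcommand{\U}{\mathcal U_\rho}
\newcommand{\N}{\mathcal N}
\newcommand{\msa}{\widehat\mu}
\newcommand{\covsa}{\widehat\Sigma}
\newcommand{\tsa}{\widehat\theta}
\newcommand{\opt}{^\star}
\newcommand{\Let}{\triangleq}
\newcommand{\Div}[2]{\mathbb D(#1\,\|\,#2)}
\newcommand{\Tr}[1]{\operatorname{Tr}\big[#1\big]}

\title{Evaluating Optimistic Scores Using a Pooling Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

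\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorems of Nguyen, Si and Blanchet that reduce the optimistic nonparametric score and the optimistic Gaussian score to univariate convex programs. Both follow from one identity, which writes the Lagrangian as a constant plus a non-negative remainder. The identity yields the optimizer, its feasibility, its global optimality and the convexity of the univariate program. No minimax theorem, strong duality theorem or matrix calculus is needed. With a negative multiplier, the same identity also evaluates the pessimistic Gaussian score.
\end{abstract}

\section{Introduction}
\label{sect:intro}

We consider the task of scoring an observation $x\in\R^d$ against a class whose distribution is known only through estimates of its mean and covariance. \citet{NSB20} surround the nominal distribution $\Pnom$ by a set $\B$ of distributions with nearby moments, and assign to $x$ the \emph{optimistic score}
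\begin{equation}\label{eq:prob}
\sup_{\QQ\in\B\cap\mathcal P}\ \ell(x,\QQ).
\end{equation}
Their classifier compares this value across two classes. In the nonparametric setting, $\mathcal P$ imposes no restriction and $\ell(x,\QQ)=\QQ(\{x\})$. In the Gaussian setting, $\mathcal P$ is the Gaussian family and $\ell$ is the density at $x$. Their main result, stated for the two settings as Theorems~3.1 and~4.1 of their paper, is that~\eqref{eq:prob} is solved by explicit moments depending on one scalar, and that this scalar minimizes a convex function.

The obstacle is that the admissible moments form a non-convex set. The original proof shows that this set is compact, dualizes the problem in the mean for a fixed precision matrix, and applies Sion's minimax theorem. It then dualizes a second constraint, minimizes over the precision matrix, and removes one of the two multipliers by monotonicity. Convexity of the resulting program is checked from its second derivative, separately in each setting. We know of no other proof of these theorems. Earlier, \citet[Theorems~3.2 and~B.3]{N19a} solved the Gaussian problem with either the mean or the covariance held fixed, and \citet{N19b} studied the score $\QQ(\{x\})$ over other ambiguity sets.

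Our proof pools $x$, with weight $1$, and the nominal distribution, with weight $\gamma$, and completes the square around the pooled mean. Its ingredients are classical. Pooled moments minimize a weighted sum of Gaussian Kullback-Leibler divergences \citep{DD06}, an instance of the centroid property of Bregman divergences \citep{B05}. Similar interpolated moments arise in maximum likelihood updates with Kullback-Leibler trust regions \citep{A17}. Certifying a constrained optimum through a global minimizer of the Lagrangian, without any convexity, is the method of \citet{E63}.

This paper makes the following contributions.
\begin{itemize}
\item We show that a single identity covers both scores and replaces all the optimization steps listed above. We also prove the required case of the multivariate Chebyshev bound directly, so the proofs of the two theorems rely on no cited result.
\item We determine exactly when the nonparametric supremum is attained, and we solve the minimum likelihood problem left open in \citet[Appendix~A]{NSB20}.
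\end{itemize}
The proofs are collected in the appendix.

\medskip\noindent\textbf{Notations.}
Let $\Theta$ be the set of pairs $\theta=(\mu,\Sigma)$ with $\mu\in\R^d$ and $\Sigma$ a symmetric positive definite $d\times d$ matrix, and put $q_\theta(z)\Let(z-\mu)^\top\Sigma^{-1}(z-\mu)$. We write $\QQ\sim\theta$ if $\QQ$ is a probability measure on $\R^d$ with mean $\mu$ and covariance $\Sigma$. The Gaussian family is $\N$, and $\delta_x$ is the unit mass at $x$. Throughout, we fix $x\in\R^d$, $\rho\ge0$ and $\Pnom\sim\tsa=(\msa,\covsa)\in\Theta$, and we set $w\Let x-\msa$ and $\alpha\Let w^\top\covsa^{-1}w$.

\section{Moment-based Divergence and the Pooling Identity}
\label{sect:ambiguity}

We first recall the divergence used by \citet{NSB20}.

\begin{definition}[Moment-based divergence]
For $\theta'=(\mu',\Sigma')$ and $\theta=(\mu,\Sigma)$ in $\Theta$, let
\[
\Div{\theta'}{\theta}\Let q_\theta(\mu')+\Tr{\Sigma'\Sigma^{-1}}+\log\det\Sigma-\log\det\Sigma'-d.
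\]
\end{definition}

In terms of the eigenvalues $\lambda_i>0$ of $\Sigma'\Sigma^{-1}$,
\begin{equation}\label{eq:eig}
\Div{\theta'}{\theta}=q_\theta(\mu')+\sum_{i=1}^d(\lambda_i-1-\log\lambda_i)\ge0,
\end{equation}
with equality exactly when $\theta'=\theta$. The admissible moments and distributions are
\[
\U\Let\{\theta\in\Theta:\Div{\tsa}{\theta}\le\rho\},\qquad
\B\Let\{\QQ:\QQ\sim\theta\text{ for some }\theta\in\U\}.
\]
Both scores will reduce to minimizing
\[
F_s(\theta)\Let q_\theta(x)+s\log\det\Sigma
\]
over $\U$, with $s=0$ in the nonparametric setting and $s=1$ in the Gaussian setting.

Fix $s\in\{0,1\}$, and let $\Gamma_0\Let[0,\infty)$ and $\Gamma_1\Let(0,\infty)$. For $\gamma\in\Gamma_s$, define the \emph{pooled moments} $\theta_\gamma=(\mu_\gamma,\Sigma_\gamma)\in\Theta$ by
\begin{equation}\label{eq:pooled}
\mu_\gamma\Let\frac{x+\gamma\msa}{1+\gamma},\qquad
\Sigma_\gamma\Let\frac{\gamma}{\gamma+s}\Big(\covsa+\frac{ww^\top}{1+\gamma}\Big),
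\end{equation}
where $\gamma/(\gamma+s)$ always means $1$ when $s=0$. Define also
\begin{equation}\label{eq:phi}
\varphi_s(\gamma)\Let\gamma\rho-(\gamma+s)\log\frac{\det\Sigma_\gamma}{\det\covsa}
=\gamma\rho-(\gamma+s)\Big[d\log\frac{\gamma}{\gamma+s}+\log\Big(1+\frac{\alpha}{1+\gamma}\Big)\Big].
\end{equation}
The second expression follows from $\det(\covsa+tww^\top)=(1+t\alpha)\det\covsa$.

\begin{lemma}[Pooling identity]\label{lem:pool}
Let $c_s\Let s(d+\log\det\covsa)$. For all $\gamma\in\Gamma_s$ and $\theta\in\Theta$,
\begin{equation}\label{eq:pool}
F_s(\theta)+\gamma\big(\Div{\tsa}{\theta}-\rho\big)=c_s-\varphi_s(\gamma)+R_\gamma(\theta),
\end{equation}
where $R_\gamma(\theta)\Let(\gamma+s)\,\Div{\theta_\gamma}{\theta}+(1-s)\,q_\theta(\mu_\gamma)$.
\end{lemma}

The remainder $R_\gamma$ is non-negative and vanishes at $\theta_\gamma$. Thus $\theta_\gamma$ minimizes the Lagrangian over all of $\Theta$, and the shape of $\U$ plays no role. It remains to choose $\gamma$, and the identity settles this too.

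\begin{proposition}[Optimal moments]\label{prop:moments}
The function $\varphi_s$ is convex on $\Gamma_s$, with
\begin{equation}\label{eq:slope}
\varphi_s'(\gamma)=\rho-\Div{\tsa}{\theta_\gamma}.
\end{equation}
It has a minimizer if $\rho>0$. For every minimizer $\gamma\opt$, the pair $\theta_{\gamma\opt}$ lies in $\U$ and minimizes $F_s$ over $\U$.
\end{proposition}

For $\rho=0$, we have $\U=\{\tsa\}$, and $\varphi_s$ is non-increasing by~\eqref{eq:slope}. In this case we admit $\gamma\opt=\infty$ as a minimizer and set $\theta_\infty\Let\lim_{\gamma\to\infty}\theta_\gamma=\tsa$, which is trivially optimal. The original statements need this convention as well: at $\rho=0$ a finite minimizer must satisfy $\theta_{\gamma\opt}=\tsa$, which is possible only if $s=0$ and $x=\msa$.

To choose $\rho$, \citet[Theorem~2.2]{NSB20} prove the following limit law. It is not used in evaluating the scores. We include it because~\eqref{eq:eig} shortens their Taylor expansion argument to a scalar estimate.

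\begin{theorem}[Limit law of $\mathbb D$]\label{thm:asymptotic}
Let $\xi$ have mean and covariance $(m,S)\in\Theta$ and a finite fourth moment, and put $\eta=S^{-1/2}(\xi-m)$. Let $(H,Z)$ be centered and jointly Gaussian, with the same covariances as $(\eta,\eta\eta^\top-I_d)$. If $\tsa_n=(\msa_n,\covsa_n)$ are the mean and covariance of the empirical distribution of $n$ independent copies of $\xi$, then
\[
n\,\Div{\tsa_n}{(m,S)}\longrightarrow H^\top H+\tfrac12\Tr{Z^2}\quad\text{in distribution},
\]
where the divergence is read as $+\infty$ if $\covsa_n$ is singular.
\end{theorem}

\section{Optimistic Nonparametric Score}
\label{sect:nonparam}

For the score $\QQ(\{x\})$, the passage from distributions to moments is the one-point case of the Chebyshev bound of \citet{MO60}. Its proof uses the standard device of squaring an affine function.

\begin{lemma}[Largest atom]\label{lem:atom}
For $\theta\in\Theta$, we have $\sup_{\QQ\sim\theta}\QQ(\{x\})=[1+q_\theta(x)]^{-1}$. The supremum is attained if $\mu\ne x$.
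\end{lemma}

Combined with Proposition~\ref{prop:moments} for $s=0$, this gives Theorem~3.1 of \citet{NSB20}, to which we add an attainment criterion.

\begin{theorem}[Optimistic nonparametric probability]\label{thm:nonparam}
For every $\rho\ge0$, the program
\begin{equation}\label{eq:dual0}
\min_{\gamma\ge0}\ \gamma\rho-\gamma\log\Big(1+\frac{\alpha}{1+\gamma}\Big)
\end{equation}
is convex and has a solution, with $\infty$ allowed when $\rho=0$. For any solution $\gamma\opt$,
\[
\sup_{\QQ\in\B}\QQ(\{x\})=\max_{\theta\in\U}\ [1+q_\theta(x)]^{-1}=[1+q_{\theta\opt}(x)]^{-1},
\]
where $\theta\opt=(\mu\opt,\Sigma\opt)\in\U$ is given by
\[
\mu\opt=\frac{x+\gamma\opt\msa}{1+\gamma\opt},\qquad
\Sigma\opt=\covsa+\frac{(x-\msa)(x-\msa)^\top}{1+\gamma\opt}.
\]
The supremum over $\QQ$ is attained if and only if $\rho<\log(1+\alpha)$.
\end{theorem}

The last sentence qualifies the remark following the original theorem that an optimal measure exists. When $\rho\ge\log(1+\alpha)$, optimal moments exist but an optimal measure does not.

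\section{Optimistic Gaussian Score}
\label{sect:param}

The density of $\QQ=\N(\mu,\Sigma)$ at $x$ is $(2\pi)^{-d/2}\exp(\mathcal L(x,\QQ)/2)$, where
\[
\mathcal L(x,\QQ)\Let-q_\theta(x)-\log\det\Sigma=-F_1(\theta).
\]
Theorem~4.1 of \citet{NSB20} is therefore the case $s=1$ of Proposition~\ref{prop:moments}.

\begin{theorem}[Optimistic Gaussian log-likelihood]\label{thm:gauss}
For every $\rho\ge0$, the program
\begin{equation}\label{eq:dual1}
\min_{\gamma\ge0}\ \gamma\rho+d(1+\gamma)\log\Big(1+\frac1\gamma\Big)-(1+\gamma)\log\Big(1+\frac{\alpha}{1+\gamma}\Big),
\end{equation}
whose objective is $+\infty$ at $\gamma=0$, is convex and has a solution, with $\infty$ allowed when $\rho=0$. For any solution $\gamma\opt$,
\[
\sup_{\QQ\in\B\cap\N}\mathcal L(x,\QQ)=\max_{\theta\in\U}\ \{-q_\theta(x)-\log\det\Sigma\}=-q_{\theta\opt}(x)-\log\det\Sigma\opt,
\]
where $\theta\opt=(\mu\opt,\Sigma\opt)\in\U$ is given by
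\[
\mu\opt=\frac{x+\gamma\opt\msa}{1+\gamma\opt},\qquad
\Sigma\opt=\frac{\gamma\opt}{1+\gamma\opt}\covsa+\frac{\gamma\opt}{(1+\gamma\opt)^2}(x-\msa)(x-\msa)^\top.
\]
\end{theorem}

The optimal threshold of the robust classifier also involves the \emph{smallest} likelihood over each ambiguity set, for which \citet[Appendix~A]{NSB20} report knowing no tractable method. The pooling identity supplies one, because its remainder changes sign when $s=1$ and $\gamma<-1-\alpha$.

\begin{proposition}[Pessimistic Gaussian log-likelihood]\label{prop:pess}
Let $\rho>0$ and $s=1$, and define $\theta_\gamma$ by~\eqref{eq:pooled} for $\gamma\in(-\infty,-1-\alpha)$. On this interval, $\Div{\tsa}{\theta_\gamma}$ is continuous and non-decreasing, and it takes the value $\rho$. For any $\gamma$ at which it does, $\N(\mu_\gamma,\Sigma_\gamma)$ minimizes $\mathcal L(x,\cdot)$ over $\B\cap\N$.
\end{proposition}

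The smallest likelihood can thus be computed by bisection, just like the largest.

\appendix

\section{Proofs of Section~\ref{sect:ambiguity}}

\begin{proof}[Proof of Lemma~\ref{lem:pool}]
We have $x-\mu_\gamma=\gamma w/(1+\gamma)$ and $\msa-\mu_\gamma=-w/(1+\gamma)$. When we expand $q_\theta$ around $\mu_\gamma$, the cross terms therefore cancel, leaving
\[
q_\theta(x)+\gamma q_\theta(\msa)=(1+\gamma)\,q_\theta(\mu_\gamma)+\frac{\gamma}{1+\gamma}\,w^\top\Sigma^{-1}w.
\]
By~\eqref{eq:pooled}, the last term and $\gamma\Tr{\covsa\Sigma^{-1}}$ add up to $(\gamma+s)\Tr{\Sigma_\gamma\Sigma^{-1}}$. Hence the left side of~\eqref{eq:pool} equals
\begin{align*}
&(1+\gamma)\,q_\theta(\mu_\gamma)+(\gamma+s)\big(\Tr{\Sigma_\gamma\Sigma^{-1}}+\log\det\Sigma\big)-\gamma(\rho+d+\log\det\covsa)\\
&\qquad=R_\gamma(\theta)+(\gamma+s)(d+\log\det\Sigma_\gamma)-\gamma(\rho+d+\log\det\covsa)\\
&\qquad=R_\gamma(\theta)+c_s-\varphi_s(\gamma),
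\end{align*}
by the definitions of $\Div{\theta_\gamma}{\theta}$ and $\varphi_s$, respectively.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:moments}]
Write~\eqref{eq:pool} at $\theta=\theta_\gamma$ with the multipliers $\gamma'\in\Gamma_s$ and $\gamma$, and subtract. Since $R_\gamma(\theta_\gamma)=0$,
\begin{equation}\label{eq:tangent}
\varphi_s(\gamma')=\varphi_s(\gamma)+(\gamma'-\gamma)\big(\rho-\Div{\tsa}{\theta_\gamma}\big)+R_{\gamma'}(\theta_\gamma).
\end{equation}
As $R_{\gamma'}\ge0$, the smooth function $\varphi_s$ has a supporting line at each $\gamma$, with slope $\rho-\Div{\tsa}{\theta_\gamma}$. So $\varphi_s$ is convex and~\eqref{eq:slope} holds for $\gamma>0$. For $s=0$, it extends to $\gamma=0$ by continuity.

Applying $\log(1+t)\le t$ in~\eqref{eq:phi} gives $\varphi_0(\gamma)\ge\gamma\rho-\alpha$ and $\varphi_1(\gamma)\ge\gamma\rho-\alpha+d\log(1+1/\gamma)$. If $\rho>0$, then $\varphi_s$ tends to $+\infty$ at each open end of $\Gamma_s$, and so it has a minimizer.

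Any minimizer $\gamma\opt\in\Gamma_s$ satisfies $\varphi_s'(\gamma\opt)\ge0$ and $\gamma\opt\varphi_s'(\gamma\opt)=0$. By~\eqref{eq:slope}, the first condition says that $\theta_{\gamma\opt}\in\U$. The second turns~\eqref{eq:pool} at $(\gamma\opt,\theta_{\gamma\opt})$ into $F_s(\theta_{\gamma\opt})=c_s-\varphi_s(\gamma\opt)$. For every $\theta\in\U$, we conclude that
\[
F_s(\theta)\ge F_s(\theta)+\gamma\opt\big(\Div{\tsa}{\theta}-\rho\big)=F_s(\theta_{\gamma\opt})+R_{\gamma\opt}(\theta)\ge F_s(\theta_{\gamma\opt}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:asymptotic}]
Let $\eta_1,\dots,\eta_n$ be the standardized samples, let $h_n$ be their average, and put
\[
E_n\Let S^{-1/2}\covsa_nS^{-1/2}-I_d=\frac1n\sum_{t=1}^n(\eta_t\eta_t^\top-I_d)-h_nh_n^\top.
\]
The central limit theorem gives $\sqrt n\,(h_n,E_n)\to(H,Z)$ in distribution, since $\sqrt n\,h_nh_n^\top\to0$ in probability. In particular, the Frobenius norm satisfies $n\|E_n\|_F^3\to0$ in probability. For $|t|\le1/2$ we have $|t-\log(1+t)-t^2/2|\le|t|^3$. On the event $\|E_n\|_F\le1/2$, whose probability tends to one, applying this to the eigenvalues of $E_n$ in~\eqref{eq:eig} gives
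\[
\Big|\Div{\tsa_n}{(m,S)}-h_n^\top h_n-\tfrac12\Tr{E_n^2}\Big|\le\|E_n\|_F^3.
\]
Multiply by $n$ and use the continuous mapping theorem.
\end{proof}

\section{Proofs of Section~\ref{sect:nonparam}}

\begin{proof}[Proof of Lemma~\ref{lem:atom}]
Put $v=x-\mu$, $q=q_\theta(x)$ and $h(z)=1+v^\top\Sigma^{-1}(z-\mu)$. Every $\QQ\sim\theta$ satisfies
\[
(1+q)^2\,\QQ(\{x\})=h(x)^2\,\QQ(\{x\})\le\EE_\QQ[h^2]=1+q,
\]
which is the upper bound.

Conversely, take $p\in[0,1)$ with $p\le1/(1+q)$, and put $r=p/(1-p)$. Then $rq\le1$, so $\Sigma-rvv^\top$ is positive semidefinite by the Cauchy-Schwarz inequality $(u^\top v)^2\le q\,u^\top\Sigma u$. The mixture
\[
\QQ=p\,\delta_x+(1-p)\,\N\Big(\mu-rv,\ \frac{\Sigma-rvv^\top}{1-p}\Big),
\]
whose Gaussian component may be degenerate, has mean $\mu$ and covariance $\Sigma+(p+pr-r)vv^\top=\Sigma$. It gives $x$ mass at least $p$. Take $p=1/(1+q)$ if $q>0$, and let $p\uparrow1$ if $q=0$.
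\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonparam}]
By Lemma~\ref{lem:atom}, the supremum equals $\sup_{\theta\in\U}[1+F_0(\theta)]^{-1}$. For $s=0$, the objective of~\eqref{eq:dual0} is $\varphi_0$ and $\theta\opt=\theta_{\gamma\opt}$. Proposition~\ref{prop:moments}, together with the discussion of $\rho=0$ after it, gives all claims but the last.

For attainment, note that $\varphi_0'(0)=\rho-\log(1+\alpha)$. If this is negative, then $x\ne\msa$ and $\gamma\opt\ne0$. Hence $\mu\opt\ne x$, and Lemma~\ref{lem:atom} provides an optimal measure. Otherwise $\gamma\opt=0$ is a minimizer, so $\mu\opt=x$ and the supremum is $1$. Only $\delta_x$ has this score, and $\delta_x\notin\B$ because its covariance is zero.
\end{proof}

\section{Proofs of Section~\ref{sect:param}}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
The set $\B\cap\N$ consists of the distributions $\N(\mu,\Sigma)$ with $\theta\in\U$, on which $\mathcal L=-F_1(\theta)$. For $s=1$, the objective of~\eqref{eq:dual1} is $\varphi_1$ and $\theta\opt=\theta_{\gamma\opt}$. Apply Proposition~\ref{prop:moments} and the discussion of $\rho=0$ after it.
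\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pess}]
For $\gamma<-1-\alpha$, both $\gamma/(1+\gamma)$ and $1+\alpha/(1+\gamma)$ are positive, so $\theta_\gamma\in\Theta$. The derivations of~\eqref{eq:pool} and~\eqref{eq:tangent} are algebraic and remain valid on this interval, but now $R_\gamma(\theta)=(1+\gamma)\Div{\theta_\gamma}{\theta}\le0$. Thus~\eqref{eq:tangent} shows that $\varphi_1$ is concave there, with derivative~\eqref{eq:slope}, and the continuous function $\Div{\tsa}{\theta_\gamma}$ is non-decreasing.

As $\gamma\to-\infty$, this function tends to $0$ because $\theta_\gamma\to\tsa$. As $\gamma\uparrow-1-\alpha$, the eigenvalue $(1+\gamma)^2/(\gamma(1+\gamma+\alpha))$ of $\covsa\Sigma_\gamma^{-1}$ tends to $\infty$ if $\alpha>0$ and to $0$ if $\alpha=0$. In both cases the divergence tends to $\infty$ by~\eqref{eq:eig}. It therefore equals $\rho$ at some $\gamma$. For any such $\gamma$ and any $\theta\in\U$, the inequality $\gamma<0$ and the identity~\eqref{eq:pool} give
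\[
F_1(\theta)\le F_1(\theta)+\gamma\big(\Div{\tsa}{\theta}-\rho\big)=F_1(\theta_\gamma)+R_\gamma(\theta)\le F_1(\theta_\gamma).\qedhere
\]
\end{proof}

\end{document}
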